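# DESIGNING THE MEASUREMENTS FOR ONE REWEIGHTED LEAST-SQUARES STEP: A THRESHOLD AT POWER ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One reweighted least-squares step computes $a=X^\dagger y$ and refits the same observations with weights $|a_j|^q$. For a noiseless iid Gaussian design with $n$ features and a $k$-sparse target with equal magnitudes, it is known to need about $(nk^q)^{1/(q+1)}$ samples. We ask whether another design can do better, and show that the answer changes at $q=1$. For $q\le1$, no matrix improves this scale on a uniformly random such target. For every $q>1$, and for $k$ between a large constant and $n/\mathrm{polylog}(n)$, we construct a matrix on which the unmodified step reaches any fixed accuracy and confidence with $O((nk^{2q})^{1/(2q+1)})$ samples. When $2q$ is an integer and $k$ is a large constant, this is optimal over all matrices up to a constant factor. At $q=2$, the best exponent of $n$ is then $1/5$, against $1/3$ for the Gaussian design. The gain needs precise observations: for every power and every matrix, a small adversarial perturbation restores the Gaussian lower bound. The same threshold governs arbitrarily accurate recovery of almost all $k$-sparse targets, which takes $n$ samples for $q\le1$ and order $\sqrt{nk}$ samples for $q>1$.

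## 1 INTRODUCTION

FOCUSS, iteratively reweighted least squares (IRLS), and linear recursive feature machines share one update: rescale each feature by a power of its current coefficient, then interpolate again (Gorodnitsky & Rao, 1997; Daubechies et al., 2010; Radhakrishnan et al., 2025). The power is $q=1/2$ for $\ell_1$-IRLS, $q=1$ for Basic FOCUSS, and a positive integer for General FOCUSS.

Anonymous (2026) determined the cost of the first update for iid Gaussian designs. For equal-magnitude targets it is $(nk^q)^{1/(q+1)}$ samples, up to a logarithm, although order $k\log n$ samples already reveal the support. That work leaves the theory of other designs open. Its lower bound uses Gaussian randomness to find many inactive columns that are well conditioned and have weights that are not too small. The polynomial cost could therefore belong to the update or to the design. The distinction matters in sensing, where the matrix can be chosen.

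We keep the update fixed and optimize over the matrix. For $q\le1$, the cost belongs to the update. For $q>1$, a suitable matrix has the same effect on the sample scale as doubling the power. The matrix gives up a small fraction of the target's coordinates and uses their residual to amplify the fit on the others. This needs several active coordinates. For integer $q\ge2$, we show that one-sparse targets are in fact polynomially harder than targets whose sparsity is a large constant.

**Contributions.** The first three items concern a uniformly random equal-magnitude target.

- The Gaussian lower bound holds for every matrix and every ridge penalty when $q\le1$ (Theorem 3).
- For every $q>1$ and $k_0\le k\le n/(\log n)^{2q+2}$, a matrix attains the scale $(nk^{2q})^{1/(2q+1)}$. For fixed $k\ge k_0$ and integer $2q$, a lower bound over all matrices matches it (Theorems 4 and 5).
- Under small adversarial perturbations, the Gaussian lower bound holds for all matrices and all powers (Theorem 7).
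- Arbitrary accuracy on almost all $k$-sparse targets takes exactly $n$ samples for $q\le1$. For $q>1$ it takes $(1+o(1))\sqrt{nk}$ when $k\to\infty$ and $k=o(n)$ (Theorem 8).

### 1.1 Relation to Existing Analyses

**One-step lower bounds.** The closest result is Theorem 5 of Anonymous (2026). We borrow its principle that an interpolant of low weighted cost forces a small fit on the support. Xu et al. (2026) use this principle for online regret on particular sequences. On their Hadamard sequences, the comparison vector is the minimum-norm fit on the nuisance columns, and Theorem 3 makes a similar choice. Neither paper gives a lower bound for all matrices or a matrix that improves on the Gaussian.

**Other reweighting theory.** Kaushik et al. (2024) analyze fresh Gaussian batches in a proportional limit. Cheng et al. (2026) control linear recursive feature machines on reused isotropic data, with at least order as many samples as features. Zhang et al. (2017) and Kelner et al. (2021) construct designs that defeat classes of sparse estimators. Our lower bounds have the opposite quantifiers: one estimator fails on every design.

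**Borrowed tools.** Many weak features are known to act as an implicit ridge penalty, which it can pay to undo (Kobak et al., 2020). Our construction undoes this shrinkage through the matrix alone. Its widely separated weights resemble layered least squares (Vavasis & Ye, 1996). Bounding the rank of entrywise products is a standard form of the polynomial method (Alon, 2009).

## 2 ESTIMATOR AND STATISTICAL SETTING

Let $X\in\mathbb R^{m\times n}$ be arbitrary. Write $V$ for its row space and $P=X^\dagger X$ for the projector onto $V$. For $y=X\beta^\star$ and $q>0$, put

$$a=X^\dagger y=P\beta^\star,\qquad D=\operatorname{diag}(|a_j|^q),\qquad \widehat\beta=D(XD)^\dagger y,\qquad E_q=\frac{\|\widehat\beta-\beta^\star\|}{\|\beta^\star\|}.$$

Unmarked norms are Euclidean or operator norms. The output minimizes

$$\operatorname{cost}_a(\beta)=\sum_j\frac{\beta_j^2}{|a_j|^{2q}}$$

subject to $X\beta=y$. A term with $a_j=0$ is zero if $\beta_j=0$ and infinite otherwise. The ridge version minimizes $\|X\beta-y\|^2+\lambda\operatorname{cost}_a(\beta)$ for some $\lambda>0$. In both versions, the output costs no more than any interpolant, and

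$$\widehat\beta_j=|a_j|^{2q}v_j\quad\text{for all }j\text{, for some }v\in V. \tag{1}$$

**Targets.** Except in Theorem 8, $\beta^\star$ is uniform among the vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Its support is $S$, and probabilities in the theorems refer to $\beta^\star$. Define

$$m_q(n,k,\varepsilon)=\min\bigl\{m:\ \mathbb P\{E_q\le\varepsilon\}\ge1-\varepsilon\ \text{ for some }X\in\mathbb R^{m\times n}\bigr\}.$$

This is also the optimal sample size for a random design that must succeed with probability $1-\varepsilon$ on each fixed target of this form, as in Anonymous (2026). One direction follows by averaging. For the other, permute the columns and flip their signs at random.

## 3 SAMPLE COMPLEXITY OVER ALL DESIGNS

The first lemma replaces Gaussian concentration. Appendix A proves it.

**Lemma 1 (Random supports).** *Let $k\le m$ and $\Theta=\sup\{\|v_S\|_1: v\in V,\ \|v\|\le1\}$. For $0<\delta<1$, with probability at least $1-\delta$,*

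$$\|a\|^2\le\frac{2m}{\delta n},\qquad \Theta\le\frac{12}{\delta}\sqrt{\frac{km}{n}}. \tag{2}$$

**Proposition 2 (From low cost to large error).** *Put $c_q=2304^{-q}/32$. Suppose that (2) holds, that $a\ne0$, and that $\Lambda m^{q+1}\le c_q\delta^{2q+1}nk^q$. If $a'\in V$, $\|a'\|\le\|a\|$, and*

$$\operatorname{cost}_{a'}(\beta)\le\Lambda n^q\|a\|^{2-2q},$$

*then $\|\beta-\beta^\star\|\ge0.6$.*

*Proof.* Since $\|a'_S\|_1\le\Theta\|a\|$, the set $T=\{i\in S:|a'_i|\le4\Theta\|a\|/k\}$ has at least $3k/4$ elements. Also

$$\|\beta_T\|^2\le\Bigl(\frac{4\Theta\|a\|}{k}\Bigr)^{2q}\operatorname{cost}_{a'}(\beta)\le\Lambda\Bigl(\frac{16n\Theta^2}{k^2}\Bigr)^q\|a\|^2\le\Lambda\Bigl(\frac{2304\,m}{\delta^2k}\Bigr)^q\frac{2m}{\delta n}\le\frac1{16}.$$

The error on $T$ is at least $\sqrt3/2-1/4>0.6$. □

**Theorem 3 (No design helps when $q\le1$).** *Let $0<q\le1$, $0<\delta<1$, and $k\le m$. If $m^{q+1}\le c_q\delta^{2q+1}nk^q$, then every $X\in\mathbb R^{m\times n}$ satisfies $\mathbb P\{E_q\ge0.6\}\ge1-\delta$. The same event covers all ridge penalties.*

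*Proof.* If $a=0$, the output is zero. Otherwise, $a$ is itself an interpolant, and Hölder's inequality gives

$$\operatorname{cost}_a(\widehat\beta)\le\operatorname{cost}_a(a)=\sum_{j:\,a_j\ne0}|a_j|^{2-2q}\le n^q\|a\|^{2-2q}.$$

Apply Lemma 1 and Proposition 2 with $a'=a$ and $\Lambda=1$. □

The theorem covers Rademacher, Fourier, correlated, and optimized designs. For $q>1$, the exponent $2-2q$ is negative, so a tiny coordinate of $a$ makes $a$ expensive. A design can exploit this.

**Theorem 4 (A design that doubles the power).** *For every $q>1$ and $0<\varepsilon<1$, there are constants $C$ and $k_0$, depending only on $q$ and $\varepsilon$, such that*

$$m_q(n,k,\varepsilon)\le C\,(nk^{2q})^{1/(2q+1)}\qquad\text{whenever}\qquad k_0\le k\le\frac{n}{(\log n)^{2q+2}}.$$

This is below the Gaussian lower bound by a factor of order $(n/k)^{q/((q+1)(2q+1))}$.

**Proof mechanism.** By (1), the output sees the weights through the power $2q$. At the scale of Theorem 4, this is enough contrast to point a Gaussian fit toward the target, but the fit is much too short. We make it interpolate a large multiple of some of its observations.

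A small block of coordinates, the anchors, receives such small weights that its fitted values vanish. The active anchors then leave a nonzero residual $h$. For each Gaussian measurement $b_r$ to be amplified, two auxiliary coordinates must share a large multiple of $h$. Their squared weights are proportional to $|h+\eta b_r|^{2q}$ and $|h-\eta b_r|^{2q}$, for a small $\eta$. To first order, the imbalance between their shares is proportional to $h\cdot(b_r/h)=b_r$. The unknown $h$ cancels, and the main coordinates are forced to fit a chosen multiple of $b_r$. Appendix B gives the matrix and the proof.

**Theorem 5 (Lower bounds from rank).** *Let $X\in\mathbb R^{m\times n}$ be arbitrary and $0<\delta<1$. Then $\mathbb P\{E_q\ge0.6\}\ge1-\delta$ in each of the following cases:*

*(a) $2q$ is an integer, $k\le\sqrt n$, and $m^{2q+1}\le\delta n/2048$;*

*(b) $q$ is an integer, $k=1$, and $m^{q+1}\le0.4\,\delta n$.*

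**Why the power cannot be more than doubled.** Up to coordinate signs, (1) places every output in one subspace of dimension at most $m^{2q+1}$. A subspace of dimension much less than $n$ contains no vector concentrated on a typical support. Appendix A gives the details.

**Table 1:** Sample scales for equal-magnitude targets at fixed small $\varepsilon$, ignoring logarithms, within the ranges of the cited theorems.

| Setting | iid Gaussian design | Best design |
|---|---|---|
| $q\le1$ | $(nk^q)^{1/(q+1)}$ | $(nk^q)^{1/(q+1)}$ |
| $q>1$, $k\ge k_0$ | $(nk^q)^{1/(q+1)}$ | at most $(nk^{2q})^{1/(2q+1)}$ |
| $q=2$, fixed $k\ge k_0$ | $n^{1/3}$ | $n^{1/5}$ |
| $q=2$, $k=1$ | $n^{1/3}$ | $n^{1/3}$ |

### 3.1 The Optimal Exponent

**Corollary 6.** *Fix $q$, $k$, and $0<\varepsilon\le1/4$. Then*

$$\lim_{n\to\infty}\frac{\log m_q(n,k,\varepsilon)}{\log n}=\begin{cases}1/(q+1),&0<q\le1,\\ 1/(q+1),&q\in\{2,3,\dots\},\ k=1,\\ 1/(2q+1),&q\in\{\tfrac32,2,\tfrac52,\dots\},\ k\ge k_0(q,\varepsilon).\end{cases}$$

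*In the last case, $m_q(n,k,\varepsilon)$ is within constant factors of $n^{1/(2q+1)}$.*

*Proof.* The lower bounds are Theorems 3 and 5 with $\delta=1/2$, after appending zero rows if $m<k$. The last upper bound is Theorem 4. The first two follow from Theorem 3 of Anonymous (2026). It states that an iid Gaussian design has $E_q\le C_q\sqrt{n/m}\,(k\log(8n/\delta)/m)^{q/2}$ with probability $1-\delta$, provided $Ck\log(8n/\delta)\le m\le n/2$. □

## 4 PERTURBED OBSERVATIONS AND ARBITRARY ACCURACY

The design of Theorem 4 relies on very small measurements. The next result shows that every design that beats the Gaussian scale is sensitive to perturbations.

**Theorem 7 (No robust gain at any power).** *Let $q>0$, $0<\tau,\delta<1$, and $k\le m$. Suppose that*

$$m^{q+1}\le8^{-2q-1}c_q\,\tau^{2q}\delta^{2q+1}nk^q.$$

*For every $X\in\mathbb R^{m\times n}$, with probability at least $1-\delta$, there is $y'\in\operatorname{range}(X)$ with*

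$$\|X^\dagger(y'-y)\|\le\tau\|X^\dagger y\|$$

*such that the step applied to $y'$ has error at least $0.6$, with or without a ridge penalty.*

If $X$ has orthonormal rows, the perturbation satisfies $\|y'-y\|\le\tau\|y\|$. At the sample size of Theorem 4, a relative perturbation of order $\sqrt{k/m}$ is enough.

*Proof.* If $a=0$, take $y'=y$. Otherwise put $\vartheta=8^{-2q-1}\tau^{2q+1}\|a\|^{2q}/n^q$. Let $a'$ minimize over $V$ the coercive, continuously differentiable function

$$\Psi(v)=\sum_j\int_{a_j}^{v_j}|t|^{2q}(t-a_j)\,dt+\frac\vartheta2\|v\|^2.$$

Set $e=a-a'$ and $y'=Xa'$, so that $X^\dagger y'=a'$. At $v=a'$, the $j$th integral equals

$$e_j^2\int_0^1s\,|a_j-se_j|^{2q}\,ds\ \ge\ 8^{-2q-1}|e_j|^{2q+2}.$$

The inequality holds because $|a_j-se_j|\ge|e_j|/8$ on a subset of $[1/2,1]$ of length at least $1/4$. Hölder's inequality and $\Psi(a')\le\Psi(a)$ now give

$$8^{-2q-1}n^{-q}\|e\|^{2q+2}\le\frac\vartheta2\bigl(\|a\|^2-\|a'\|^2\bigr)\le\vartheta\|a\|\,\|e\|.$$

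Hence $\|a'\|\le\|a\|$ and $\|e\|\le\tau\|a\|$.

Define $b_j=|a'_j|^{2q}e_j/\vartheta$. The condition $P\nabla\Psi(a')=0$ says that $Pb=a'$, so $b$ interpolates $y'$. Since $e\in V$,

$$\operatorname{cost}_{a'}(b)=\frac{\langle b,e\rangle}{\vartheta}=\frac{\langle a',e\rangle}{\vartheta}\le\frac{\tau\|a\|^2}{\vartheta}=8^{2q+1}\tau^{-2q}n^q\|a\|^{2-2q}.$$

The output on $y'$ costs no more. Apply Lemma 1 and Proposition 2 with $\Lambda=8^{2q+1}\tau^{-2q}$. □

We next return to exact observations and let the error tend to zero. Call a sequence of $m\times n$ matrices *asymptotically exact* if, for every nonempty $S$ with $|S|\le k$, we have $E_q\to0$ along the sequence for Lebesgue-almost every target supported on $S$. The magnitudes are now arbitrary. Let $m_q^0(n,k)$ be the least $m$ that admits such a sequence.

**Theorem 8 (Arbitrary accuracy).** *Let $1\le k\le n$. If $0<q\le1$, then $m_q^0(n,k)=n$. If $q>1$, then*

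$$\sqrt{n\max\{k-1,1\}}\ \le\ m_q^0(n,k)\ \le\ \sqrt{nk}+k.$$

**Proof mechanism.** The upper bound sums the coordinates in disjoint groups and adds a perturbation of size $\kappa$. Inactive groups get weights of order $\kappa^q$. Resolving the active groups amplifies errors by $\kappa^{-1}$, and the product vanishes for $q>1$. The lower bound uses (1) and the limiting correlations of the columns. Appendix C proves both.

## 5 DISCUSSION AND LIMITATIONS

For $\ell_1$-IRLS and Basic FOCUSS, the Gaussian sample scale of the first step is optimal among all designs, up to a logarithm. For every larger power and sufficiently large sparsity, it can be improved polynomially, but only by designs that are sensitive to perturbations.

Theorem 4 is an existence result. Its matrix has a small parameter that we do not quantify, and it succeeds on most equal-magnitude targets, not on all. For $q>1$ at fixed accuracy, our noiseless bounds match only when $k$ is fixed and $2q$ is an integer. The optimal dependence on $k$ and the exponent for the other powers remain open. Theorem 7 concerns adversarial perturbations and does not settle random noise. Our failure probabilities are polynomial, whereas the Gaussian lower bound has an exponential one.

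## A RANDOM SUPPORTS AND RANK BOUNDS

*Proof of Lemma 1.* Since $\mathbb E[\beta^\star\beta^{\star\top}]=I/n$, we have $\mathbb E\|a\|^2\le m/n$.

Let $\chi_j$ be independent Bernoulli$(k/n)$ variables, and define $\widetilde\Theta$ like $\Theta$, using the set $\{j:\chi_j=1\}$. This set has at least $k$ elements with probability at least $1/2$. Monotonicity in the set gives $\mathbb E\Theta\le2\mathbb E\widetilde\Theta$.

Let $\epsilon_j$ be independent random signs. We use symmetrization and the contraction principle, by which 1-Lipschitz coordinate maps fixing zero do not increase $\mathbb E\sup_v\sum_j\epsilon_jv_j$ (Boucheron et al., 2013, Chapter 11). With suprema over the unit ball of $V$,

$$\mathbb E\widetilde\Theta\le\frac kn\sup_v\|v\|_1+2\,\mathbb E\sup_v\sum_j\epsilon_j\chi_j|v_j|\le\frac k{\sqrt n}+2\,\mathbb E\|P(\epsilon_j\chi_j)_j\|\le3\sqrt{\frac{km}n}.$$

Markov's inequality, applied twice at level $\delta/2$, proves (2). □

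*Proof of Theorem 5.* Let $V^{(p)}$ be the span of the entrywise products of $p$ vectors from $V$. It does not depend on the target, and its dimension is at most $m^p$.

(a) Let $\Pi$ be the projector onto $V^{(2q+1)}$, so that $\operatorname{tr}\Pi=\|\Pi\|_F^2\le\delta n/2048$. By (1), some $f\in V^{(2q+1)}$ has $|f_j|=|\widehat\beta_j|$ for all $j$. Put $T=\{i\in S:\Pi_{ii}\le1/32\}$. Then

$$\mathbb E\frac{|S\setminus T|}k\le\frac{32\operatorname{tr}\Pi}n\le\frac\delta{64},\qquad \mathbb E\sum_{i,j\in S,\ i\ne j}\Pi_{ij}^2\le\frac{k^2}{n^2}\operatorname{tr}\Pi\le\frac\delta{2048}.$$

With probability at least $1-\delta$, these two quantities are at most $1/16$ and $1/1024$, respectively. On that event, $\|\Pi_{TT}\|\le1/32+1/32$. Hence $\|\widehat\beta_T\|=\|f_T\|\le\|\widehat\beta\|/4$. Also $\|\beta^\star_{S\setminus T}\|\le1/4$. It follows that $\langle\widehat\beta,\beta^\star\rangle\le\|\widehat\beta\|/2$, and

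$$E_q^2\ge\|\widehat\beta\|^2-\|\widehat\beta\|+1\ge3/4.$$

(b) Let $\Pi$ be the projector onto $V^{(q+1)}$, and let $\beta^\star=\pm e_i$. If $a_i=0$, then $P_{ii}=0$ and the output is zero. Otherwise $\widehat\beta=DQ\beta^\star/|a_i|^q$, where $Q$ is the projector onto $DV$. Each vector of $DV$ agrees with a vector of $V^{(q+1)}$ up to coordinate signs. Therefore

$$\langle\widehat\beta,\beta^\star\rangle=Q_{ii}=\sup_{0\ne f\in DV}\frac{f_i^2}{\|f\|^2}\le\Pi_{ii}.$$

Thus $E_q\ge1-\Pi_{ii}$. Since $\mathbb E\Pi_{ii}\le0.4\delta$, Markov's inequality finishes the proof. □

## B PROOF OF THE UPPER BOUND

### B.1 The Matrix and Its Limit

Split the coordinates as $\beta=(x,u,s,t,w,z)$. The main block is $x\in\mathbb R^N$, the anchors are $u\in\mathbb R^L$, the coordinates $s,t,w$ are scalars, and $z=(z_r^+,z_r^-)_{r\le d}$.

Fix $A,B\in\mathbb R^{d\times N}$, $\gamma\in\mathbb R^L$, and $\eta,G>0$. For $0<\kappa<1$, put $\theta=\kappa^{(2q-1)/(2q-2)}$, which is $o(\kappa)$ as $\kappa\to0$. Let $X_\kappa$ have the following $3d+2$ rows, written as linear forms:

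$$\begin{aligned}
&(Ax)_r&&(r\le d),\\
&s+t+\sqrt\kappa\,\langle\gamma,u\rangle,\\
&w+\theta\,(t+\langle\gamma,u\rangle),\\
&z_r^\pm+\kappa\bigl(\langle\gamma,u\rangle+(1+G)t\pm\eta(Bx)_r\bigr)&&(r\le d).
\end{aligned}\tag{3}$$

Consider a unit target $\beta^\star=(x^\star,u^\star,0,0,0,z^\star)$. Define

$$h=\langle\gamma,u^\star\rangle,\qquad H=h/\eta,\qquad a^\circ=A^\dagger Ax^\star,\qquad b=B(x^\star-a^\circ),$$

$$\psi(v)=\frac{|1+v|^{2q}-|1-v|^{2q}}{|1+v|^{2q}+|1-v|^{2q}}.$$

Let $R$ be the set of $r$ for which at least one of $z_r^+,z_r^-$ is inactive. For $r\in R$, put

$$\xi_r=\begin{cases}H\psi(b_r/H),&\text{both are inactive},\\ -H,&\text{only }z_r^+\text{ is inactive},\\ H,&\text{only }z_r^-\text{ is inactive}.\end{cases}$$

Write $B_R$ for the rows of $B$ indexed by $R$.

**Lemma 9 (The limiting step).** *Let $q>1$. Suppose that the $2d$ rows of $A$ and $B$ are linearly independent, and that $h$, all $h\pm\eta b_r$, and all $a_j^\circ$ are nonzero. Let*

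$$x^\circ=\arg\min\bigl\{\operatorname{cost}_{a^\circ}(x):\ Ax=Ax^\star,\ B_Rx=B_Rx^\star+G\xi\bigr\}. \tag{4}$$

*As $\kappa\to0$, the output for $X_\kappa$ converges to $(x^\circ,0,-h,h,0,z^\star)$.*

*Proof.* Everything except $\kappa$ is fixed in this proof.

*The first solve.* The vector $a$ is a linear combination of the rows (3). Each of $s,w,z_r^\pm$ appears in exactly one row, with coefficient one. Thus $a_s,a_w,a_{z_r^\pm}$ are the coefficients of those rows, and they are bounded by $\|a\|\le1$. Reading off the other coordinates gives

$$a_t=a_s+O(\kappa),\qquad a_u=\sqrt\kappa\,a_s\gamma+O(\kappa),\qquad (I-A^\dagger A)a_x=O(\kappa).$$

Now use $X_\kappa a=X_\kappa\beta^\star$. The first line of (3) gives $a_x=a^\circ+O(\kappa)$. The second gives $2a_s=\sqrt\kappa\,h+O(\kappa)$. Substituting, and then using the last two lines, we obtain

$$a_s,\,a_t=\tfrac12\sqrt\kappa\,h+O(\kappa),\qquad a_u=O(\kappa),$$

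$$a_w=\theta\,(h+o(1)),\qquad a_{z_r^\pm}=z_r^{\star\pm}+\kappa\,(h\pm\eta b_r+o(1)).$$

*The anchors and scalars in the second solve.* Interpolants are parametrized by $(x,u,t)$ with $Ax=Ax^\star$. Put $\rho=h-\langle\gamma,u\rangle-(1+G)t$ and $f=B(x^\star-x)$. The remaining coordinates are

$$s=\sqrt\kappa\,(h-\langle\gamma,u\rangle)-t,\qquad w=\theta\,(h-\langle\gamma,u\rangle-t),\qquad z_r^\pm=z_r^{\star\pm}+\kappa(\rho\pm\eta f_r).$$

The choice $(x,u,t)=(x^\star,0,h)$ has $w=0$ and cost $O(1+\kappa^{-q}+\kappa^{2-2q})$. Since $q>1$, the output has cost $o(\kappa^{1-2q})$.

As $a_u=O(\kappa)$, this gives $\|\widehat u\|^2=o(\kappa)$. Since $\theta^{2-2q}=\kappa^{1-2q}$, the cost of the coordinate $w$ is

$$\kappa^{1-2q}\,\frac{(h-\langle\gamma,\widehat u\rangle-\widehat t)^2}{|h+o(1)|^{2q}}.$$

Hence $\widehat t\to h$. It follows that $\widehat s\to-h$, $\widehat w\to0$, and $\widehat\rho\to-Gh$.

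*The main block.* Hold $u$ and $t$ at their optimal values. Then $\widehat x$ minimizes, subject to $Ax=Ax^\star$, the cost of $x$ plus the cost of $z$. The active coordinates of $z$ contribute a nonnegative function of $x$ that converges to a constant, uniformly on bounded sets. The inactive ones contribute

$$\kappa^{2-2q}\sum_{(r,\pm)\text{ inactive}}\frac{(\widehat\rho\pm\eta f_r)^2}{\omega_r^\pm},\qquad \omega_r^\pm\to|h\pm\eta b_r|^{2q}.$$

Completing squares writes this as $\kappa^{2-2q}\sum_{r\in R}\pi_r^\kappa(f_r-f_r^\kappa)^2$ plus a term independent of $x$, which we drop. Each $\pi_r^\kappa$ has a positive limit. If both coordinates are inactive, then

$$f_r^\kappa=\frac{\widehat\rho}\eta\cdot\frac{\omega_r^+-\omega_r^-}{\omega_r^++\omega_r^-}.$$

If only $z_r^\pm$ is inactive, then $f_r^\kappa=\mp\widehat\rho/\eta$. In every case $f_r^\kappa\to-G\xi_r$.

By independence of the rows, there are points $x^\kappa\to x^\circ$ that satisfy $Ax^\kappa=Ax^\star$ and make these squares vanish. Compare $\widehat x$ with $x^\kappa$. The comparison shows that $\widehat x$ stays bounded. Since $\kappa^{2-2q}\to\infty$, every limit point of $\widehat x$ satisfies the constraints in (4), and its cost is at most that of $x^\circ$. The minimizer in (4) is unique, so $\widehat x\to x^\circ$. Finally, $\widehat z\to z^\star$. □

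### B.2 Choice of Parameters

Let $M_p=\mathbb E|g|^{2p}$ for $g\sim N(0,1)$. Choose $\alpha\in(0,1/8]$ and $K\ge1$ so that

$$(1-2\alpha)^{-q}\le1+\frac\varepsilon4,\qquad \sqrt{2\alpha}\le\frac\varepsilon4,\qquad M_{2q}K^{-2q-1}\le\frac{\varepsilon^3}{512}.$$

Set $k_0=\lceil16/(\alpha\varepsilon)\rceil$ and

$$d=\bigl\lceil K(nk^{2q})^{1/(2q+1)}\bigr\rceil,\qquad \mu=\frac dk,\qquad L=\lfloor\alpha n\rfloor,\qquad N=n-L-2d-3,$$

$$\eta=\frac{(k/n)^{1/4}}n,\qquad G=\frac{M_qN}{2q\,d\mu^q}.$$

Let $A$, $B$, and $n\gamma$ have independent standard Gaussian entries.

It suffices to prove Theorem 4 for large $n$, since $X=I$ handles bounded $n$ after enlarging $C$. From now on, $o(\cdot)$ and $O(\cdot)$ hold in probability as $n\to\infty$, uniformly over the permitted $k$. The range of $k$ gives

$$\frac\mu{\log n}\to\infty,\qquad \frac dn\to0,\qquad \frac N{d\mu^q}\to\infty,\qquad \frac N{d\mu^{2q}}\le K^{-2q-1}. \tag{5}$$

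In particular, $G\to\infty$.

Call a target *typical* if the following hold:

- the coordinates $s,t,w$ are inactive;
- between $\alpha k/2$ and $3\alpha k/2$ anchors are active;
- the number $\Delta$ of active coordinates of $z$ is at most $\min\{\alpha k/2,\ d(k/n)^{3/4}\}$.

The number of active anchors is hypergeometric, with mean $(\alpha+o(1))k$ and variance at most its mean. Also $\mathbb E\Delta=2dk/n$. Chebyshev's and Markov's inequalities show that the target is typical with probability at least $1-\varepsilon/4-o(1)$.

**Lemma 10 (Accuracy of the limit).** *Uniformly over typical targets, $\|x^\circ-x^\star\|\le\varepsilon/2$ with probability at least $1-\varepsilon/8-o(1)$ over $(A,B,\gamma)$.*

We use two standard Gaussian bounds. First, the singular values of a $p\times p'$ standard Gaussian matrix with $p\ge p'$ lie within $\sqrt{p'}+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Second, for a fixed positive semidefinite $\Xi$, with probability at least $1-2e^{-d}$,

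$$\|B_R\Xi B_R^\top-(\operatorname{tr}\Xi)I\|\le C'\bigl(\sqrt{d\operatorname{tr}\Xi^2}+d\|\Xi\|\bigr), \tag{6}$$

where $C'$ is universal. This is the weighted chi-square inequality of Laurent & Massart (2000), applied on a $1/4$-net of the sphere.

*Proof.* Let $S'$ be the support of $x^\star$, and put $k'=|S'|$ and $\mu'=d/k'$. Then $(1-2\alpha)k\le k'\le k$.

*Step 1: the weights.* Put $v=x^\star/\|x^\star\|$. By rotational invariance, we may write

$$A^\dagger Av=Zv+\sqrt{Z(1-Z)}\,\frac{g_\perp}{\|g_\perp\|},\qquad g_\perp=g-\langle g,v\rangle v,$$

where $Z\sim\mathrm{Beta}(d/2,(N-d)/2)$ and $g\sim N(0,I_N)$. Since $Z=(1+o(1))d/N$, we have $\|a^\circ\|=o(1)$. Moreover, $a^\circ$ is a positive multiple of $\zeta v+g$, with $\zeta=(1+o(1))\sqrt d$.

Rescaling the weights does not change (4), so its objective may be replaced by $x^\top W^{-1}x$, where

$$W=(\mu')^{-q}\operatorname{diag}\bigl(|\zeta v_j+g_j|^{2q}\bigr).$$

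By (5), $\|g\|_\infty=o(\sqrt\mu)$. Hence $\|W_{S'S'}-I\|=o(1)$ and $\|W\|=1+o(1)$. The law of large numbers on the inactive coordinates, (5), and $k=o(d)$ give

$$\operatorname{tr}W=(1+o(1))\frac{M_qN}{(\mu')^q},\qquad \frac{\operatorname{tr}W}d\to\infty,\qquad \frac{\operatorname{tr}W^2}d\le\frac{\varepsilon^3}{512}+o(1). \tag{7}$$

*Step 2: the constraints from $A$ have little effect.* With probability $1-o(1)$, the set $J=\{j:|\zeta v_j+g_j|\ge1/100\}$ has at least $0.99N$ elements. There are at most $e^{0.06N}$ sets of this size or larger. For each fixed one, $A_JA_J^\top\succeq(N/9)I$ except with probability $2e^{-N/8}$. A union bound covers the data-dependent set $J$, and gives

$$AWA^\top\succeq\frac{N}{9\cdot100^{2q}(\mu')^q}\,I.$$

Define

$$Q=W^{1/2}A^\top(AWA^\top)^{-1}AW^{1/2},\qquad x_0=W^{1/2}QW^{-1/2}x^\star,\qquad \Sigma=W^{1/2}(I-Q)W^{1/2}.$$

Here $Q$ is a projector of rank $d$. Since $\|A_{S'}\|^2=O(d)$, we have $\|Q_{S'S'}\|=O(d\mu^q/N)=o(1)$. Thus $\|QW^{\pm1/2}x^\star\|=o(1)$. Also $0\preceq\Sigma\preceq W$ and $\operatorname{tr}(W-\Sigma)\le d\|W\|$. Consequently,

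$$\|x_0\|=o(1),\qquad \|\Sigma x^\star-x^\star\|=o(1),\qquad \operatorname{tr}\Sigma=(1+o(1))\operatorname{tr}W,\qquad \operatorname{tr}\Sigma^2\le\operatorname{tr}W^2. \tag{8}$$

The solutions of $Ax=Ax^\star$ are $x=x_0+W^{1/2}\phi$ with $Q\phi=0$. Their objective value is $x_0^\top W^{-1}x_0+\|\phi\|^2$. Solving for the shortest feasible $\phi$ gives

$$x^\circ=x_0+\Sigma B_R^\top(B_R\Sigma B_R^\top)^{-1}\bigl[B_R(x^\star-x_0)+G\xi\bigr]. \tag{9}$$

*Step 3: the amplified measurements.* Condition on $A$. The set $R$ depends only on the target, so $B_R$ is standard Gaussian with $|R|=(1+o(1))d$ rows. The entries of $b$ are independent centered Gaussians of variance at most one, and $\|b-Bx^\star\|=o(\sqrt d)$.

The variable $H$ is centered Gaussian with variance $\|u^\star\|^2\sqrt{n/k}$, where $\alpha/2\le\|u^\star\|^2\le3\alpha/2$. Hence $|H|\to\infty$ and $\Delta H^2=o(d)$.

The function $\psi$ is odd and bounded, and it is smooth near zero with $\psi'(0)=2q$. Thus $|\psi(p)-2qp|\le C_q|p|^3$ for all real $p$. Treating separately the at most $\Delta$ pairs with an active coordinate,

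$$\|\xi-2q\,b_R\|^2\le\frac{C_q^2}{H^4}\sum_rb_r^6+O\bigl(\Delta(H^2+1)\bigr)=o(d).$$

Since $G\to\infty$ and $\|B_R(x^\star-x_0)\|=O(\sqrt d)$, the bracket in (9) equals $2qG\,(B_Rx^\star+e)$ with $\|e\|=o(\sqrt d)$.

*Step 4: the error.* Apply (6) with $\Xi=\Sigma$ and with $\Xi=\Sigma^2$. By (7) and (8),

$$B_R\Sigma B_R^\top=(\operatorname{tr}W)(I+o(1)),\qquad \|\Sigma B_R^\top\|=O(\sqrt d).$$

The choice of $G$ gives $2qG/\operatorname{tr}W=(1+o(1))(k/k')^q/d$. Substitution in (9) yields

$$x^\circ=(k/k')^q\,Y+o(1),\qquad Y=|R|^{-1}\Sigma B_R^\top B_Rx^\star.$$

The Gaussian fourth-moment identity gives

$$\mathbb E_B\|Y-\Sigma x^\star\|^2=\frac{\|x^\star\|^2\operatorname{tr}\Sigma^2+\|\Sigma x^\star\|^2}{|R|}\le\frac{\varepsilon^3}{512}+o(1).$$

Hence $\|Y-\Sigma x^\star\|\le\varepsilon/8$ with probability at least $1-\varepsilon/8-o(1)$. Since $1\le(k/k')^q\le1+\varepsilon/4$, on that event

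$$\|x^\circ-x^\star\|\le\frac\varepsilon4+\Bigl(1+\frac\varepsilon4\Bigr)\frac\varepsilon8+o(1).$$

The deterministic part is less than $\varepsilon/2$, which proves the lemma. □

*Proof of Theorem 4.* For a typical target, the hypotheses of Lemma 9 hold almost surely, and $h=o(1)$. By Lemmas 9 and 10,

$$\lim_{\kappa\to0}E_q\le\|x^\circ-x^\star\|+\|u^\star\|+\sqrt2\,|h|<\varepsilon$$

with probability at least $1-3\varepsilon/8-o(1)$, jointly over the target and $(A,B,\gamma)$. For large $n$, Fubini's theorem gives one choice of $(A,B,\gamma)$ for which this holds on at least a fraction $1-\varepsilon$ of the targets. There are finitely many targets, so one $\kappa>0$ gives $E_q\le\varepsilon$ on all of these. The matrix $X_\kappa$ has $3d+2\le8K(nk^{2q})^{1/(2q+1)}$ rows. □

## C PROOF OF THE ARBITRARY-ACCURACY THEOREM

**The case $q\le1$.** The identity matrix shows that $m_q^0\le n$. For the converse, scale invariance lets us take the target $e_i$. Put $p=P_{ii}$. If $p=0$, the output is zero. If $0<p<1$, then $b=(a-pe_i)/(1-p)$ is an interpolant with $b_i=0$. Since $\sum_{j\ne i}a_j^2=p(1-p)$, Hölder's inequality gives

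$$r:=p^{2q}\operatorname{cost}_a(b)\le n^q\Bigl(\frac p{1-p}\Bigr)^{q+1}.$$

Comparing the output with the interpolants $te_i+(1-t)b$ gives

$$\widehat\beta_i^2\le p^{2q}\operatorname{cost}_a(\widehat\beta)\le\min_t\{t^2+(1-t)^2r\}=\frac r{1+r}.$$

Thus $\widehat\beta_i\to1$ forces $P_{ii}\to1$. This holds for every $i$, so $\operatorname{tr}P\to n$ and $m\ge n$.

**The upper bound for $q>1$.** Put $\ell=\lceil\sqrt{n/k}\rceil$ and $m=k\ell\le\sqrt{nk}+k$. If $m\ge n$, use the identity. Otherwise, partition $[n]$ into $m$ nonempty groups of size at most $\ell$. Let the rows of $X_0$ be their indicators, draw one standard Gaussian matrix $B$, and set $X=X_0+\kappa B$.

Let $U$ be the union of the groups that meet $S$, so that $|U|\le m$. The vector $a$ is within $O(\kappa)$ of the vector of group means of $\beta^\star$. For almost every target on $S$, it is therefore bounded away from zero on $U$ and is $O(\kappa)$ off $U$. Since $\operatorname{cost}_a(\widehat\beta)\le\operatorname{cost}_a(\beta^\star)=O(1)$, we obtain $\|\widehat\beta_{U^c}\|=O(\kappa^q)$.

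In the column submatrix $X_U$, divide by $\kappa$ each row whose group misses $S$. The result converges to a matrix made of disjoint indicator rows and Gaussian rows. Almost surely this limit has full column rank, for each of the finitely many sets $U$. Hence $\|X_U^\dagger\|=O(1/\kappa)$, and

$$\widehat\beta_U-\beta_U^\star=-X_U^\dagger X_{U^c}\widehat\beta_{U^c}=O(\kappa^{q-1}).$$

Letting $\kappa\to0$ gives an asymptotically exact sequence.

**The lower bound for $q>1$.** Take an asymptotically exact sequence, and suppress its index. Put

$$\sigma_j=\sqrt{P_{jj}},\qquad \Gamma_{ij}=\frac{P_{ij}}{\sigma_i\sigma_j},\qquad \alpha_j^S=\Bigl(\sum_{l\in S}P_{lj}^2\Bigr)^{1/2}.$$

All $\sigma_j$ are eventually positive. Pass to a subsequence and relabel so that the following hold:

- $\sigma_1\ge\dots\ge\sigma_n$;
- $\Gamma\to\Gamma^\infty$, a matrix with unit diagonal and rank at most $m$;
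- for all $S$ and $j$, either $\alpha_j^S$ is always zero or the unit vector $(P_{lj})_{l\in S}/\alpha_j^S$ converges.

We claim that for $|S|\le k$ and $i\in S$, there are vectors $v^{S,i}\in V$ along the sequence such that

$$(\alpha_j^S)^{2q}\,v_j^{S,i}\to\mathbf 1\{j=i\}\qquad\text{for all }j. \tag{10}$$

Indeed, for almost every target on $S$, the ratio $|a_j|/\alpha_j^S$ has a finite positive limit whenever it is defined. Let $v$ be the vector in (1). Since $\widehat\beta\to\beta^\star$, the vector $((\alpha_j^S)^{2q}v_j)_j$ converges to a vector with the support and signs of $\beta^\star$. A family containing a vector from every open orthant spans $\mathbb R^S$. Fixed linear combinations therefore give (10).

First take $S=\{i\}$. The matrix $F_{ij}=(\sigma_i\sigma_j)^{2q}v_j^{\{i\},i}$ has rank at most $m$, and $|\Gamma_{ij}|^{2q}F_{ij}\to\mathbf 1\{j=i\}$. The entrywise product of $\Gamma^\infty$ and $F$ thus converges to $I_n$. Its rank is at most $m^2$, so $n\le m^2$.

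Now let $k\ge2$. Put $\mathcal N(l)=\{i\ge l:\Gamma_{li}^\infty\ne0\}$ and $\mathcal N(T)=\bigcup_{l\in T}\mathcal N(l)$. Suppose that $|T|\le k-1$ and $i\in\mathcal N(l)$ for some $l\in T$. Then

$$\alpha_i^T\ge\sigma_l\sigma_i|\Gamma_{li}|\ge P_{ii}|\Gamma_{li}|,$$

so $\alpha_i^{T\cup\{i\}}=O(\alpha_i^T)$. Also $\alpha_j^T\le\alpha_j^{T\cup\{i\}}$ for all $j$. By (10), the vector

$$\bigl((\alpha_j^T)^{2q}\,v_j^{T\cup\{i\},i}\bigr)_j$$

has $i$th entry bounded away from zero, and all its other entries tend to zero. As $i$ ranges over $\mathcal N(T)$, these vectors are eventually linearly independent. They lie in one diagonal image of $V$, so

$$|\mathcal N(T)|\le m\qquad\text{whenever }|T|\le k-1. \tag{11}$$

Choose $l_1=1$, and repeatedly choose the least index outside the sets $\mathcal N(l)$ of the indices already chosen. This produces $l_1<\dots<l_p$ whose sets cover $[n]$. The principal submatrix of $\Gamma^\infty$ on these indices is the identity, so $p\le m$.

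Assign each coordinate to the first set that covers it. By (11), any $k-1$ or fewer of the resulting parts contain at most $m$ coordinates in total. If $p\ge k-1$, averaging gives $n\le pm/(k-1)\le m^2/(k-1)$. If $p<k-1$, then $n\le m$, and again $n(k-1)\le m^2$. This proves Theorem 8. □
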